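# Oriented quartets enable statistically consistent estimation of cell lineage trees with truncal and private mutations under a biased error and missingness model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-cell sequencing does not read all cells equally well. Han and Molloy proved that counting quartets recovers a refinement of the unrooted cell lineage tree when errors and missing values are unbiased, and they left the biased case open. We study this case under the infinite sites model. Each cell has its own unknown false positive and false negative rates, which sum to less than one. Missingness may depend on the cells and their true genotypes, provided that it never completely hides a pattern on a small set of cells. Counting quartets is then inconsistent. Our main result is that the *orientation* of a null vector of a $4\times4$ matrix of pattern probabilities still identifies the unrooted tree on four cells, assuming that the tumor has truncal mutations and every cell has private mutations. Under these assumptions, we recover the unrooted tree on $n$ cells exactly, polytomies included, in polynomial time. If the error sums are bounded away from one, $O(f^{-6}\log n)$ mutations suffice, where $f$ bounds the probabilities of fully observed true patterns from below. The exponent 6 is optimal. Without truncal or private mutations, we prove that five disjoint mutated lineages identify the rooted tree, apart from at most one specified edge per founding clone. Four lineages do not suffice.

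## 1 Introduction

The history of a tumor can be inferred from the mutations found in its cells, but single-cell mutation calls are often wrong or missing. A standard model places mutations on a cell lineage tree under the infinite sites (IS) assumption and then corrupts every entry of the resulting matrix at the same rates (Jahn et al. 2016). In practice, each cell is amplified separately, so the rates can differ among cells. Whether an entry is missing can also depend on the lineage of the cell, for example after a deletion.

Han and Molloy (2023) analyzed the IS model with unbiased error and missingness (IS+UEM). A mutation called in exactly two of four cells votes for a *quartet*, an unrooted binary tree on those cells. They proved that no quartet is *anomalous*: the quartet displayed by the model tree has the highest probability. Maximizing quartet support, the objective of ASTRAL (Mirarab et al. 2014), therefore consistently estimates a refinement of the unrooted tree. They proposed error and missingness biased toward particular taxa or genomic positions as a problem for future work. Since then, Satas et al. (2026) have shown that minimizing the number of error corrections is inconsistent, and An et al. (2026) have proved reconstruction guarantees under a different model, for CRISPR-Cas9 lineage tracing. We know of no consistency result for the IS model with unknown cell-specific error rates.

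Unequal noise is better understood for Markov models on trees (Katiyar et al. 2020; Casanellas et al. 2021), where the noise at a leaf can be treated as one more edge. That argument does not apply to the IS model, because a mutation on one edge excludes a mutation on every other edge. We do borrow two ideas from the Markov setting. The first is to examine the ranks of *flattenings* of the pattern distribution (Allman and Rhodes 2008; Chifman and Kubatko 2014). The second is to supplement rank conditions with inequalities (Allman et al. 2014; Casanellas et al. 2020). We also use moments shifted by error rates, a device from the theory of restricted latent class models (Xu 2017).

Here, we consider a biased error and missingness (BEM) model. Each cell has two unknown error rates that sum to less than one, and missingness is arbitrary subject to a coverage condition. Anomalous quartets can occur under this model, so we replace vote counting with a sign condition that cell-specific errors cannot change. Our main result is that this condition identifies every quartet and every unresolved four-cell subtree, provided that there are truncal mutations and that every cell has private mutations (Theorem 1). No genericity assumption is needed. For such trees, we obtain a polynomial-time estimator with neither false negative nor false positive branches (Theorem 3). Its sample size has the optimal exponent in the smallest branch probability (Theorem 4).

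We also treat trees with ancestral cells or no trunk. If the tree has five disjoint mutated lineages, then all false positive rates are identifiable, and so is the rooted tree, apart from at most one specified edge per founding clone (Theorems 2 and 5). Examples show that five cannot be lowered to four and that the exceptional edges are not identifiable in general.

## 2 Preliminaries

We first fix notation for trees and then define the model.

### 2.1 Phylogenetic Trees

Let $\sigma$ be a rooted, possibly non-binary tree whose leaves form a set $X$ of $n\ge4$ cells, and let $u(\sigma)$ be its unrooted version. A *clade* is the set of leaves below a vertex. The clades form a *laminar* family, meaning that any two are nested or disjoint.

For a laminar family $\mathcal F$ of nonempty sets and $S\subseteq X$, the *restriction* $\mathcal F|_S=\{A\cap S:A\in\mathcal F\}\setminus\{\emptyset\}$ is again laminar. The *width* of $\mathcal F$ is the largest number of pairwise disjoint members. We abbreviate $\{a,b\}$ as $ab$, and similarly for other small sets.

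The tree $u(\sigma)$ *displays* the quartet $ab|cd$ if some clade meets $abcd$ in exactly $ab$ or exactly $cd$. If it displays no quartet on these cells, it is a *star* on them. A family *resolves* the triplet $ab|c$ if some member contains $a$ and $b$ but not $c$. Triplets determine a rooted tree, because each non-singleton clade is the smallest clade containing some pair $a,b$, and that clade equals

$$\{a,b\}\cup\{c:\ ab|c\text{ is not resolved}\}.\tag{1}$$

### 2.2 Mutations and Models of Evolution

The data form an $n\times k$ matrix with entries in $\{0,1,?\}$. Its columns (mutations) are independent and identically distributed, and each is generated in two steps.

**Step 1: Infinite sites (IS) model.** The set $C$ of cells carrying the mutation is a random clade of $\sigma$. We also allow $C=\emptyset$, for mutations in unsampled lineages. Let $G_i$ be the indicator of $i\in C$, and put

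$$\mathcal F=\{A\ne\emptyset:\mathbb P(C=A)>0\}.$$

Following Han and Molloy (2023), we contract internal edges of probability zero. The clades of $\sigma$ are then $X$, the singletons, and the members of $\mathcal F$. A mutation is *truncal* if $C=X$ and *private* if $|C|=1$. The tree is *fully mutated* if $\mathcal F$ contains $X$ and all singletons. Such a tree can be highly unresolved. When making this assumption, we leave the healthy reference cell out of $X$.

**Step 2: Biased error and missingness (BEM) model.** A random set $O\subseteq X$ of cells is observed, and the other entries are missing. The joint distribution of $(C,O)$ is arbitrary. Given $(C,O)$, the calls $D_i$ for $i\in O$ are independent, and $D_i=s$ with probability $K_i(s,G_i)$, where

$$K_i=\begin{pmatrix}1-\alpha_i&\beta_i\\ \alpha_i&1-\beta_i\end{pmatrix},\qquad \alpha_i,\beta_i\ge0,\qquad \lambda_i:=\det K_i=1-\alpha_i-\beta_i>0.$$

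Rows and columns are indexed by $0,1$. All of these parameters are unknown.

For $A\subseteq S\subseteq X$, define the true and called pattern probabilities

$$p_S(A)=\mathbb P(S\subseteq O,\ C\cap S=A),\qquad P_S(A)=\mathbb P(S\subseteq O,\ \{i\in S:D_i=1\}=A).$$

The measure $p_S$ vanishes outside $\mathcal F|_S\cup\{\emptyset\}$, and

$$P_S=\Big(\bigotimes_{i\in S}K_i\Big)p_S.\tag{2}$$

We write $\widehat P_S(A)$ for the fraction of all $k$ columns in which the event defining $P_S(A)$ occurs, and $\delta_A$ for the unit mass at $A$.

Unrestricted missingness could conceal a branch entirely. The following condition rules this out.

**Definition 1.** *The model is $(r,f)$-covered if $p_S(A)\ge f$ whenever $|S|\le r$ and $A\in\mathcal F|_S$. It is $r$-covered if this holds for some $f>0$.*

For example, if entries are missing independently at rate $\gamma<1$, then the model is $(r,f)$-covered with $f=(1-\gamma)^r\min_{A\in\mathcal F}\mathbb P(C=A)$.

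A method is *statistically consistent* for a tree if it returns exactly that tree with probability tending to one as $k\to\infty$.

## 3 No anomalous oriented quartets for fully mutated trees

We first determine which kind of bias affects vote counting. For $S=abcd$, let $V(ab|cd)=P_S(ab)+P_S(cd)$. Then

$$V(ab|cd)-V(ad|bc)=\mathbb E\big[\mathbf 1_{\{S\subseteq O\}}(D_a-D_c)(D_b-D_d)\big].$$

Suppose that all cells share the rates $\alpha,\beta$. Given the true pattern and the observed set, the product of differences has expectation $(1-\alpha-\beta)^2(G_a-G_c)(G_b-G_d)$. This recovers the calculation of Han and Molloy (2023). The expression is nonnegative unless the tree displays $ad|bc$. Hence neither biased missingness nor variation of $(\alpha,\beta)$ among mutations can put a wrong quartet strictly ahead. Variation among cells can.

**Proposition 1.** *For every $\beta\in(0,1)$, there is a fully mutated four-cell model, with no missing values and all error rates at most $\beta$, whose most probable quartet is wrong.*

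*Proof.* Let $\mathcal F$ consist of the singletons, $ab$, and $X=abcd$, with $\mathbb P(C=ab)<\beta^2\,\mathbb P(C=X)$. Set $\beta_a=\beta_c=\beta$ and all other rates to zero. Truncal mutations are always called in both $b$ and $d$, and private mutations are called in at most one cell. Therefore

$$V(ab|cd)\le\mathbb P(C=ab)<\beta^2\,\mathbb P(C=X)\le V(ac|bd).\qquad\square$$

By the law of large numbers, maximizing quartet support is inconsistent for this model.

We now define a replacement. For a measure $P$ on subsets of $S=abcd$, the flattening $\mathrm{Flat}_{ab}(P)$ is the $4\times4$ matrix of its values, with rows indexed by the states of $(a,b)$ and columns by the states of $(c,d)$. We regard a vector $v=(v_{00},v_{01},v_{10},v_{11})$ also as a $2\times2$ matrix, so that

$$\det v=v_{00}v_{11}-v_{01}v_{10}.$$

**Definition 2.** *The pair $ab$ is positively oriented in $S$ if some $v$ satisfies $v^{\top}\mathrm{Flat}_{ab}(P_S)=0$ and $\det v>0$. The quartet $ab|cd$ is an oriented quartet if $ab$ or $cd$ is positively oriented in $S$.*

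Call $ab$ a *cherry* of $S$ if no non-singleton member of $\mathcal F|_S$ contains exactly one of $a,b$. Unless marked otherwise, norms are Euclidean for vectors and spectral for matrices. The next lemma is quantitative because we will reuse it for estimation.

**Lemma 1.** *Suppose that the tree is fully mutated, that the model is $(4,f)$-covered, and that $\lambda_i\ge\lambda>0$ for all $i$. Let $S=abcd$ and $F=\mathrm{Flat}_{ab}(P_S)$.*

*(a) If $ab$ is a cherry of $S$, then some unit vector $v$ satisfies $v^\top F=0$ and $\det v\ge\lambda^2f/4$.*

*(b) If $u(\sigma)$ displays $ac|bd$ or $ad|bc$, then every unit vector $v$ satisfies*

$$\det v\le\frac{8}{\lambda^4f^2}\,\|v^\top F\|.$$

*Proof.* Write $p_A=p_S(A)$ and $K_{ab}=K_a\otimes K_b$. By Equation 2,

$$F=K_{ab}\,\mathrm{Flat}_{ab}(p_S)\,K_{cd}^\top.$$

Put $w=K_{ab}^\top v$ and $y=w^\top\mathrm{Flat}_{ab}(p_S)$, so that $v^\top F=yK_{cd}^\top$. In matrix form, $w=K_a^\top vK_b$. Hence

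$$\det w=\lambda_a\lambda_b\det v.\tag{3}$$

Both $K_i$ and its adjugate have Frobenius norm at most $\sqrt2$. It follows that

$$\|w\|\le2\|v\|,\qquad \|v\|\le\frac{2\|w\|}{\lambda_a\lambda_b},\qquad \|y\|\le\frac{2\|v^\top F\|}{\lambda^2}.\tag{4}$$

(a) Rows $10$ and $01$ of $\mathrm{Flat}_{ab}(p_S)$ vanish outside column $00$, where their entries are $p_a$ and $p_b$. Choose $w_{10}=p_b$, $w_{01}=-p_a$, and $w_{00}=w_{11}=0$. Then $y=0$. Since $p_a+p_b\le1$,

$$\frac{\det w}{\|w\|^2}=\frac{p_ap_b}{p_a^2+p_b^2}\ge\min(p_a,p_b)\ge f.$$

By Equations 3 and 4, the corresponding $v$ satisfies $\det v/\|v\|^2\ge\lambda_a\lambda_bf/4$. Normalizing $v$ proves (a).

(b) Exchanging $a$ and $b$ transposes $v$, and exchanging $c$ and $d$ permutes columns. We may therefore assume $ac\in\mathcal F|_S$, so that $p_{ac}\ge f$. Besides $ac$, $abcd$, and the singletons, the family $\mathcal F|_S$ can contain only $bd$, $abc$, or $acd$. By laminarity, it contains at most one of these three. Thus

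$$\begin{aligned}
y_{00}&=p_\emptyset w_{00}+p_aw_{10}+p_bw_{01},&
y_{10}&=p_cw_{00}+p_{ac}w_{10}+p_{abc}w_{11},\\
y_{01}&=p_dw_{00}+p_{bd}w_{01},&
y_{11}&=p_{acd}w_{10}+p_{abcd}w_{11}.
\end{aligned}\tag{5}$$

Let $\rho=\|y\|$. We claim that

$$\det w\le2\rho\|w\|/f^2.\tag{6}$$

*Case 1: $p_{bd}>0$.* Here $p_{bd}\ge f$ and $p_{abc}=p_{acd}=0$, so $|w_{11}|\le\rho/f$. Replacing $w$ by $-w$ if necessary, assume $w_{00}\ge0$. The equations for $y_{10}$ and $y_{01}$ give $w_{10}\le\rho/f$ and $w_{01}\le\rho/f$. If $-w_{01}w_{10}>0$, then one of these two coordinates is positive, and so has absolute value at most $\rho/f$. Thus both $w_{00}w_{11}$ and $-w_{01}w_{10}$ are at most $\rho\|w\|/f$. Since $f\le1$, Equation 6 follows.

*Case 2: $p_{bd}=0$.* The equation for $y_{01}$ gives $|w_{00}|\le\rho/f$. If $p_{abc}>0$, then $p_{acd}=0$, and so $|w_{11}|\le\rho/f$. Whether or not $p_{abc}$ is positive, the equation for $y_{10}$ now gives

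$$p_{ac}|w_{10}|\le\rho+(p_c+p_{abc})\frac\rho f\le(p_{ac}+p_c+p_{abc})\frac\rho f\le\frac\rho f.$$

Hence $\det w\le(|w_{00}|+|w_{10}|)\|w\|\le2\rho\|w\|/f^2$.

Combining Equations 3, 4, and 6 proves (b). □

**Theorem 1.** *Suppose that the tree is fully mutated and that the IS+BEM model is 4-covered. Let $S$ be any four cells. If $u(\sigma)$ displays a quartet on $S$, then that quartet is the only oriented quartet on $S$. If $u(\sigma)$ is a star on $S$, then all three quartets are oriented.*

*Proof.* If $ab|cd$ is displayed, then $ab$ or $cd$ belongs to $\mathcal F|_S$. By laminarity, this pair is a cherry, so Lemma 1(a) shows that $ab|cd$ is oriented. By Lemma 1(b), none of the pairs $ac,ad,bc,bd$ is positively oriented.

If $u(\sigma)$ is a star on $S$, then $\mathcal F|_S$ consists of $S$, the singletons, and at most one triple. Take that triple, or any triple if there is none. Every pair within it is a cherry, and every quartet on $S$ has one side within it. Lemma 1(a) completes the proof. □

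The sign condition cannot be omitted. If $p_{bd}>0$ and $p_\emptyset=p_ap_c/p_{ac}+p_bp_d/p_{bd}$, then Equation 5 has a nonzero solution with $y=0$. In this case the flattening for a wrong quartet is singular too.

Neither truncal nor private mutations can simply be dropped from the hypotheses, whatever method is used. First, apply positive false positive rates at $a$ and $b$ to the star model $(\delta_\emptyset+\delta_{abcd})/2$. The result is supported on $\emptyset,a,b,ab,abcd$, so it is also an error-free model displaying $ab|cd$. Second, apply a positive false negative rate at $c$ to the star model that is uniform on $a,b,c,d,abc$. This adds $\emptyset$ and $ab$ to the support, again giving an error-free model displaying $ab|cd$.

## 4 Five lineages identify the reduced rooted tree

We now allow cells without private mutations and trees without a trunk, and we seek the rooted tree. Our assumption is that $\mathcal F$ has width at least five. In the trees of Han and Molloy (2023), where ancestral cells are attached as "fake" leaves, this means that there are at least five real leaves.

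**Definition 3.** *A founding clade is a maximal member of $\mathcal F$. A member of size at least two is loose if it equals $M\setminus\{b\}$ for a founding clade $M$ and a cell $b\in M$. The reduced family $\mathcal F^\circ$ consists of the members of size at least two that are not loose. The reduced tree $\sigma^\circ$ is obtained from $\sigma$ by contracting the edges above loose clades.*

By laminarity, each founding clade contains at most one loose clade. If there are truncal mutations, then $X$ is the only founding clade and $u(\sigma^\circ)=u(\sigma)$.

We state the next result for measures, so that Equation 2 makes it applicable to data with missing values.

**Theorem 2.** *Let $p,p'$ be finite nonnegative measures on the subsets of a finite set $S$. Suppose that their nonempty sets of positive mass form laminar families $\mathcal F,\mathcal F'$, and that*

$$\Big(\bigotimes_{i\in S}K_i\Big)p=\Big(\bigotimes_{i\in S}K_i'\Big)p'$$

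*for error matrices with positive determinants. If $\mathcal F$ has width at least five, then $\alpha_i=\alpha_i'$ for every $i$, and $\mathcal F^\circ=(\mathcal F')^\circ$.*

No assumption is made on the width of $\mathcal F'$. The proof uses three lemmas, all in the setting of the theorem.

The two measures have equal total mass, which we normalize to one. They then define the same distribution of calls. Let $h(B)$ be the probability under $p$ that $B\subseteq C$, and put $Y_i=D_i-\alpha_i$. Conditional independence gives

$$m(B):=\mathbb E\prod_{i\in B}Y_i=h(B)\prod_{i\in B}\lambda_i.\tag{7}$$

If $\alpha_i=\alpha_i'$ for all $i\in B$, the same moment also equals $h'(B)\prod_{i\in B}\lambda_i'$. Call a set $B$ *separated* if $\mathcal F|_B$ contains all singletons of $B$.

**Lemma 2.** *The two models agree on all false positive rates if they agree on those of*

*(a) two cells $d,e$ with $h(d),h(e)>0$ and $h(de)=0$, or*

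*(b) three cells forming a separated set.*

*Proof.* (a) By Equation 7, the conditions on $h$ also hold for $h'$. For $c\notin\{d,e\}$ and $i\in\{d,e\}$,

$$\frac{\mathbb E[Y_iD_c]}{\mathbb E[Y_i]}=\alpha_c+\lambda_c\,\mathbb P(c\in C\mid i\in C).$$

A member containing $c,d$ and a member containing $c,e$ would be nested, contradicting $h(de)=0$. So the smaller of the two ratios is $\alpha_c$. The same argument in the second model shows that it is $\alpha_c'$.

(b) Restricted to the three cells, each of $\mathcal F,\mathcal F'$ contains at most one pair. Name the cells $d,e,g$ so that $eg$ belongs to neither restriction. If $h(eg)=0$, apply (a). Otherwise, $h(deg)=h(eg)>0$ and $h'(deg)=h'(eg)>0$, so

$$\lambda_d=m(deg)/m(eg)=\lambda_d'.$$

For $i\in\{e,g\}$, put $W_i=Y_i(\lambda_d-Y_d)$. In either model, the conditional expectation of $W_i$ given $C$ is a positive constant times the indicator of $\{i\in C,\ d\notin C\}$. Separation gives $\mathbb E[W_i]>0$. For any other cell $c$,

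$$\frac{\mathbb E[W_iD_c]}{\mathbb E[W_i]}=\alpha_c+\lambda_c\,\mathbb P(c\in C\mid i\in C,\ d\notin C).$$

Suppose both conditional probabilities were positive. Then there would be two members avoiding $d$, one containing $c,e$ and one containing $c,g$. They would be nested, and the larger would meet $deg$ in $eg$, a contradiction. So the smaller ratio is $\alpha_c$, and by the same argument it is $\alpha_c'$. □

**Lemma 3.** *In a separated set of five cells, at most two cells have $\alpha_i\ne\alpha_i'$.*

*Proof.* Marginalize both models to these five cells, and call this set $S$. Every singleton now belongs to $\mathcal F$. Let $Z=\{i\in S:\alpha_i\ne\alpha_i'\}$. We have $p'=(\bigotimes_iN_i)p$, where

$$N_i=(K_i')^{-1}K_i=\frac1{\lambda_i'}\begin{pmatrix}1-\alpha_i-\beta_i'&\beta_i-\beta_i'\\ \alpha_i-\alpha_i'&1-\alpha_i'-\beta_i\end{pmatrix}.$$

Since $0<h(i)<1$, we have $\alpha_i<\mathbb E[D_i]<1-\beta_i$. Also $\alpha_i'\le\mathbb E[D_i]\le1-\beta_i'$. Hence the diagonal entries of $N_i$ are positive. For $i\in Z$, both entries of its first column are nonzero.

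Given distinct cells $d,e$, let $J=S\setminus\{d,e\}$ and $N_J=\bigotimes_{i\in J}N_i$. For $R\subseteq\{d,e\}$, define the slice $\mu_R(A)=p(A\cup R)$, where $A\subseteq J$. Applying $N_d^{-1}\otimes N_e^{-1}$ to $p'$ shows that $N_J\mu_R$ is a linear combination of slices of $p'$. Therefore

$$N_J\mu_R\ \text{ vanishes outside }\ \mathcal F'|_J\cup\{\emptyset\}\quad\text{for every }R.\tag{8}$$

The family $\mathcal F'|_J$ contains at most one pair.

**Claim.** *Suppose that $J\subseteq Z$ and $\mu_R\ne0$. If two cells $i,j\in J$ are absent from every set in the support of $\mu_R$, then $ij\in\mathcal F'|_J$.*

Under this assumption, $\mu_R$ is a product measure. Hence $N_J\mu_R=z_i\otimes z_j\otimes z_l$, where $l$ is the third cell, $z_i$ and $z_j$ are the first columns of $N_i$ and $N_j$, and $z_l\ne0$. If $z_l(1)\ne0$, then the product is nonzero at both $il$ and $jl$, contradicting Equation 8. So $z_l(0)\ne0$, and the product is nonzero at $ij$. This proves the claim.

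Let $U_d$ be the largest member of $\mathcal F$ containing $d$ but not $e$, and define $U_e$ symmetrically. These sets are disjoint. If $J\subseteq Z$, then neither is a singleton. Indeed, $U_d=\{d\}$ would make $\mu_d$ a positive multiple of $\delta_\emptyset$, and the claim would put all three pairs in $\mathcal F'|_J$.

*Case 1: $|Z|\ge4$.* Choose $d$ with $S\setminus\{d\}\subseteq Z$. Choose $e\ne d$ in the smallest non-singleton member containing $d$, or arbitrarily if there is no such member. Then $J\subseteq Z$ and $U_d=\{d\}$, a contradiction.

*Case 2: $|Z|=3$.* Take $J=Z$. The sets $U_d\setminus\{d\}$ and $U_e\setminus\{e\}$ are nonempty and disjoint. We can therefore name the cells so that $J=abc$, $U_e=be$, and $a\in U_d$.

The claim applied to $\mu_e$ gives $ac\in\mathcal F'|_J$. So every $N_J\mu_R$ vanishes at $ab$ and $bc$. If $c\notin U_d$, the claim applied to $\mu_d$ would give $bc\in\mathcal F'|_J$. Thus $U_d=acd$, and the roles of $a$ and $c$ are now symmetric.

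Since $d,e\notin Z$ and $Z\ne\emptyset$, Lemma 2(a) shows that some member of $\mathcal F$ contains both $d$ and $e$. Any such member contains $U_d\cup U_e=S$. Hence $\mu_{de}$ is a positive multiple of $\delta_J$. Evaluating $N_J\mu_{de}$ at $ab$ and $bc$, and using the positivity of the diagonal entries, gives

$$N_c(0,1)=N_a(0,1)=0.$$

Finally, $\mu_d$ is supported on a chain of subsets of $ac$. Exchanging $a$ and $c$ if necessary, assume $\mu_d(\{c\})=0$. Sets containing $a$ contribute nothing to $(N_J\mu_d)(bc)$, because $N_a(0,1)=0$. Only the empty set remains, so

$$(N_J\mu_d)(bc)=p(\{d\})\,N_a(0,0)\,N_b(1,0)\,N_c(1,0)\ne0.$$

This is a contradiction. □

**Lemma 4.** *The distribution of the calls and the false positive rates together determine $\mathcal F^\circ$.*

*Proof.* These data determine all moments $m(B)$. Distinct cells $a,b$ lie in the same founding clade exactly when $m(ab)>0$. This identifies the founding clades of size at least two. It remains to find the members of $\mathcal F^\circ$ inside a founding clade $M$ with $|M|\ge3$. For $b\in M$, define

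$$\ell_b=\max_{\substack{a,c\in M\setminus\{b\}\\a\ne c}}\frac{m(abc)}{m(ac)}=\lambda_b\max_{\substack{a,c\in M\setminus\{b\}\\a\ne c}}\frac{h(abc)}{h(ac)}.$$

The maximal members properly contained in $M\setminus\{b\}$ are disjoint. So some pair $a_0,c_0\in M\setminus\{b\}$ is contained in none of them.

If $M\setminus\{b\}\notin\mathcal F$, then every member containing $a_0,c_0$ also contains $b$. Thus $\ell_b=\lambda_b$.

If $B=M\setminus\{b\}\in\mathcal F$, then $M$ is the only non-singleton member containing $b$. Hence $h(abc)=p(M)$ and $h(ac)\ge p(M)+p(B)$, with equality for $a_0,c_0$. Thus

$$\ell_b=\lambda_b\,\frac{p(M)}{p(M)+p(B)}.$$

Obtain $p^\circ$ from $p$ by moving the mass of each loose clade to its founding clade, and define $h^\circ$ from $p^\circ$. Within $M$, this changes $h$ on pairs only if some $B=M\setminus\{b\}$ is loose. In that case it changes $h(ab)$ from $p(M)$ to $p(M)+p(B)$ for every $a\in B$. The formulas for $\ell$ therefore give

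$$h^\circ(ij)=\frac{m(ij)}{\ell_i\ell_j}\quad\text{for all distinct }i,j\in M.$$

The members of $\mathcal F^\circ$ containing $i$ form a chain with positive $p^\circ$-masses. So the smallest member containing $i$ and $j$ is

$$\{i\}\cup\{l\in M\setminus\{i\}:h^\circ(il)\ge h^\circ(ij)\}.$$

Every member of $\mathcal F^\circ$ inside $M$ arises in this way. □

*Proof of Theorem 2.* Choose one cell from each of five disjoint members of $\mathcal F$. These cells form a separated set. By Lemma 3, the models agree on the false positive rates of at least three of them. By Lemma 2(b), they agree on all false positive rates. Lemma 4 then gives $\mathcal F^\circ=(\mathcal F')^\circ$. □

Both the number five and the passage to the reduced family are needed.

**Proposition 2.** *Consider models without missing values.*

*(a) Two fully mutated models of width four can have the same distribution of calls but different false positive rates and different reduced trees.*

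*(b) Let $M$ be a founding clade with $|M|\ge3$. Suppose that $b\in M$ lies in no other non-singleton member and that $\beta_b>0$. Then another model, with family $\mathcal F\cup\{M\setminus\{b\}\}$, has the same distribution of calls.*

*Proof.* (a) Let

$$p=\tfrac1{18}\big(\delta_\emptyset+4\delta_a+4\delta_b+2\delta_c+2\delta_d+4\delta_{ab}+\delta_{abcd}\big).$$

Give $a,b$ the rates $(\alpha,\beta)=(0,1/4)$ and give $c,d$ the rates $(1/4,0)$. Consider a called pattern with $i$ ones in $ab$ and $j$ ones in $cd$, where $i,j\in\{0,1,2\}$. Its probability is $1/1152$ times entry $(i,j)$ of

$$\begin{pmatrix}13\\15\\9\end{pmatrix}\begin{pmatrix}9&3&1\end{pmatrix}+\begin{pmatrix}0&96&64\\0&0&0\\0&0&0\end{pmatrix}+\begin{pmatrix}0&0&4\\0&0&12\\0&0&36\end{pmatrix}=\begin{pmatrix}117&135&81\\135&45&27\\81&27&45\end{pmatrix}.$$

The three terms come from $C\subseteq ab$, from the private mutations of $c$ and $d$, and from the trunk. The sum is symmetric. Exchanging $(a,b)$ with $(c,d)$ therefore preserves the distribution, but it changes the false positive rates and replaces the clade $ab$ with $cd$.

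(b) Let $L_x$ be the error matrix with rates $(0,x)$. For small $x>0$, the matrix $K_bL_x^{-1}$ is an error matrix with positive determinant. Its rates are $\alpha_b$ and $(\beta_b-x(1-\alpha_b))/(1-x)$. Use it in place of $K_b$, and apply $L_x$ to coordinate $b$ of $p$. This preserves the distribution of calls. It moves a fraction $x$ of the mass of $M$ to $M\setminus\{b\}$, and the same fraction of any mass at $\{b\}$ to $\emptyset$. The new family is laminar by the assumption on $b$. □

## 5 Phylogeny Estimation

We now turn these identifiability results into estimators. The first uses oriented quartets and does not estimate any error rate. Given lower bounds $f$ and $\lambda$ as in Lemma 1, put

$$\theta=\frac{\lambda^2f}4,\qquad \kappa=\frac8{\lambda^4f^2},\qquad
s_S(ab)=\max_{\|v\|=1}\Big\{\det v-\frac{\kappa^2}\theta\big\|v^\top\mathrm{Flat}_{ab}(\widehat P_S)\big\|^2\Big\}.$$

The expression in braces is a quadratic form, so $s_S(ab)$ is the largest eigenvalue of a symmetric $4\times4$ matrix.

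**Definition 4.** *The oriented quartet estimator is computed as follows.*

1. *Fix a cell $z$. For each four-cell set $S$ containing $z$, accept a quartet on $S$ if at least one of its two pairs has score greater than $\theta/2$.*
2. *Declare $ab|c$ resolved exactly when $ab|cz$ is the only accepted quartet on $abcz$.*
3. *Build a rooted tree on $X\setminus\{z\}$ from Equation 1, attach $z$ to its root, and return the unrooted tree. Report failure if the sets obtained are not laminar.*

**Theorem 3.** *Suppose that the tree is fully mutated, that the IS+BEM model is $(4,f)$-covered, and that $\lambda_i\ge\lambda>0$ for all $i$. The oriented quartet estimator uses $O(n^3k)$ arithmetic operations. It returns $u(\sigma)$ with probability at least $1-\epsilon$ whenever*

$$k\ge2^{19}\,\lambda^{-12}f^{-6}\ln(6n^3/\epsilon).$$

*Proof.* Let $\zeta=\theta/(8\kappa)=\lambda^6f^3/256$. By Hoeffding's (1963) inequality, an empirical frequency differs from its expectation by more than $x$ with probability at most $2e^{-2kx^2}$. We use at most $n^3/6$ sets, each with 16 frequencies. All of these are within $\zeta/4$ of their expectations, except with probability at most

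$$6n^3e^{-k\zeta^2/8}\le\epsilon.$$

When they are, every empirical flattening is within $\zeta$ of its expectation in norm.

If $ab$ is a cherry of $S$, the vector from Lemma 1(a) gives

$$s_S(ab)\ge\theta-\kappa^2\zeta^2/\theta=63\theta/64.$$

Suppose instead that the tree displays a quartet on $S$ that separates $a$ from $b$. For a unit vector $v$, put $x=\|v^\top\mathrm{Flat}_{ab}(\widehat P_S)\|$. Lemma 1(b) gives $\det v\le\kappa(x+\zeta)$, so

$$s_S(ab)\le\kappa\zeta+\max_{x\ge0}\big(\kappa x-\kappa^2x^2/\theta\big)=3\theta/8.$$

As in the proof of Theorem 1, the estimator accepts only the displayed quartet when there is one, and accepts all three quartets otherwise. Step 2 therefore finds exactly the triplets of $u(\sigma)$ rooted at $z$, and Step 3 returns $u(\sigma)$.

Counting patterns takes $O(n^3k)$ operations, and each comparison of a score with $\theta/2$ takes a constant number. Forming the distinct sets in Equation 1 and building the tree takes $O(n^3)$. □

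Prior knowledge of $f$ and $\lambda$ is not needed for consistency.

**Corollary 1.** *With $f=\lambda=1/\ln k$, the oriented quartet estimator is statistically consistent for $u(\sigma)$ under every 4-covered IS+BEM model with a fully mutated tree.*

*Proof.* For large $k$, these are valid lower bounds, and the condition of Theorem 3 holds with $\epsilon=1/k$. □

Under the unbiased model, the displayed quartet leads the other two by at least $\lambda^2f$. Hoeffding's inequality then shows that $O(\lambda^{-4}f^{-2}\log n)$ mutations suffice. The increase from exponent 2 to exponent 6 is unavoidable.

**Theorem 4.** *Fix $n\ge4$ and $\lambda\in(0,1)$. There are constants $c_0,f_0>0$, depending only on $n$ and $\lambda$, such that the following holds for $0<f<f_0$ and $0<\epsilon<1/4$. Suppose that a method given $k$ mutations returns $u(\sigma)$ with probability at least $1-\epsilon$ under every model satisfying the hypotheses of Theorem 3. Then*

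$$k\ge c_0f^{-6}\ln\frac1{4\epsilon}.$$

*This holds even if no values are missing.*

*Proof.* We construct two models with different unrooted trees whose distributions differ by $O(f^3)$. Implied constants depend only on $n$ and $\lambda$.

Fix cells $a,b$, and put $W=X\setminus\{a,b\}$ and $q=|W|\ge2$. Set

$$x=4f,\qquad \eta=8fx,\qquad g=2f(1-x)^2,\qquad \phi=1+2q(2f-g)=1+q\eta+O(f^3).$$

On the subsets of $ab$, define

$$\nu=\tfrac{1-x}4(\delta_a+\delta_b)+\tfrac x2\delta_{ab},\qquad
\Pi=(1-x)^2\delta_\emptyset+x(1-x)(\delta_a+\delta_b)+x^2\delta_{ab}.$$

On the subsets of $W$, define $\tau=\sum_{i\in W}\delta_i$. Both models give the trunk probability $\pi=1/2-2qf$.

*Model 1.* Give each of $a,b$ private mutation probability $1/4$, and each cell of $W$ private mutation probability $2f$. The tree is a star. Introducing false positives at rate $x$ in $a$ and $b$ produces

$$Q_1=\pi\delta_X+\nu\otimes\delta_\emptyset+2f\,\Pi\otimes\tau.$$

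*Model 2.* Use the mutation distribution

$$\pi\delta_X+\phi\,\nu\otimes\delta_\emptyset+g\,\delta_\emptyset\otimes\tau.$$

It has total mass one, and its tree has the split $ab|W$. Introduce false positives at rate $\eta$ in every cell of $W$. On $W$, this sends $\delta_\emptyset$ to $(1-q\eta)\delta_\emptyset+\eta\tau+O(f^4)$ and sends $\tau$ to $\tau+O(f^2)$. Since $\phi(1-q\eta)=1+O(f^3)$, the result is

$$Q_2=\pi\delta_X+\nu\otimes\delta_\emptyset+(\eta\nu+g\delta_\emptyset)\otimes\tau+O(f^3).$$

Direct substitution gives $\eta\nu+g\delta_\emptyset=2f\Pi+2fx^2\delta_{ab}$. Hence $Q_2-Q_1=O(f^3)$.

*Wrap up.* In both models, also flip every entry independently with probability $\xi=(1-\lambda)/4$. For small $f$, the composed error matrices have determinants at least $\lambda$, both trees are fully mutated, and every clade has probability at least $f$.

The resulting distributions still differ by $O(f^3)$, and every pattern has probability at least $\xi^n$. Their Kullback–Leibler divergence $\mathrm{KL}$ is at most their $\chi^2$ divergence, which is $O(f^6)$. By the Bretagnolle–Huber inequality (see Chapter 2 of Tsybakov 2009), the two error probabilities of any test based on $k$ independent samples sum to at least $\frac12e^{-k\,\mathrm{KL}}$. Thus $2\epsilon\ge\frac12e^{-k\,\mathrm{KL}}$, which gives the bound. □

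Lastly, we estimate trees that need not be fully mutated. We use two standard facts about semialgebraic sets, which are sets defined by finitely many polynomial equations and inequalities (Bochnak et al. 1998). First, every first-order formula over the ordered field of real numbers is equivalent to a quantifier-free formula (the Tarski–Seidenberg theorem). Second, every semialgebraic function on $(1,\infty)$ is bounded in absolute value by a power of its argument for all large arguments (their Section 2.6).

**Theorem 5.** *There is an absolute constant $\omega$ with the following property. Suppose that $\mathcal F$ has width at least five, that the IS+BEM model is $(9,t)$-covered, and that $\lambda_i\ge t$ for all $i$, where $0<t\le1/2$. Given $t$, an estimator using $O(n^9k)$ arithmetic operations returns $\sigma^\circ$ with probability at least $1-\epsilon$ whenever*

$$k\ge5t^{-2\omega}\ln(2^{10}n^9/\epsilon).$$

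*In particular, it recovers $u(\sigma)$ if there are truncal mutations.*

*Proof.* Let $r=\min(9,n)$. Let $\mathcal M(t)$ be the set of all $(p,K_1,\dots,K_r)$ on $r$ cells such that $p$ is nonnegative with total mass at most one, its nonempty sets of positive mass form a laminar family, each such set has mass at least $t$, and each $K_i$ is an error matrix with determinant at least $t$. This is a finite union of compact semialgebraic sets, one for each laminar family. Each element defines a called measure by Equation 2.

**Claim 1.** *There is an absolute integer $\omega$ such that the following holds for all $0<t\le1/2$. If two elements of $\mathcal M(t)$ have different reduced families, and one has width at least five, then their called measures differ by at least $t^\omega$ in maximum norm.*

For $t\in(0,1)$, let $\Delta(t)$ be the minimum such distance, with $\Delta(t)=1$ if there is no such pair. Compactness and Theorem 2 give $\Delta(t)>0$. By the Tarski–Seidenberg theorem, $\Delta$ is semialgebraic. Applying the growth bound to $x\mapsto1/\Delta(1/x)$ gives $\Delta(t)\ge t^\omega$ for some integer $\omega$ and all small $t$. Since $\Delta$ is positive and nondecreasing, increasing $\omega$ extends this to all $t\le1/2$. There are only five possible values of $r$, so one $\omega$ serves for all of them.

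**Claim 2.** *For any $S\subseteq X$, every triplet on $S$ resolved by $(\mathcal F|_S)^\circ$ is resolved by $\mathcal F^\circ$. Conversely, every triplet resolved by $\mathcal F^\circ$ is resolved by $(\mathcal F|_S)^\circ$ for some set $S$ of size $r$ that contains its cells and on which $\mathcal F|_S$ has width at least five.*

The founding clades of $\mathcal F|_S$ are the nonempty intersections of $S$ with founding clades of $\mathcal F$. Suppose that $A\cap S\in(\mathcal F|_S)^\circ$ resolves a triplet on $S$, where $A\in\mathcal F$. If $A$ is not loose, we are done. Otherwise $A=M\setminus\{x\}$ for a founding clade $M$. Then $x\notin S$, since $A\cap S$ is not loose. So $M\in\mathcal F^\circ$ resolves the same triplet.

Conversely, let $A\in\mathcal F^\circ$ resolve $ab|c$, and let $M$ be its founding clade. Put $a,b,c$ and a separated set of five cells into $S$. If $c\in M$, also include a cell of $M\setminus A$ other than $c$, which exists because $A$ is not loose. Pad $S$ to size $r$. If $c\notin M$, then the founding clade $M\cap S$ resolves the triplet. If $c\in M$, then $A\cap S$ resolves it, and this set is not loose because it omits at least two cells of $M\cap S$.

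**The estimator.** For each set $S$ of $r$ cells, search for an element of $\mathcal M(t)$ of width at least five whose called measure is within $t^\omega/3$ of $\widehat P_S$ in maximum norm. If one exists, record the triplets on $S$ resolved by its reduced family. Build the output from all recorded triplets using Equation 1.

There are only constantly many laminar families on $r$ cells. For each, quantifier elimination reduces the search to a fixed number of polynomial sign tests in $t$ and $\widehat P_S$. The total cost is therefore $O(n^9k)$.

**Wrap up.** By Hoeffding's inequality, every $\widehat P_S$ is within $t^\omega/3$ of $P_S$, except with probability at most

$$2^{10}n^9e^{-2kt^{2\omega}/9}\le\epsilon.$$

Assume that all of them are. By coverage, the true parameters on $S$ belong to $\mathcal M(t)$ and have family $\mathcal F|_S$. Any fitted called measure is within $2t^\omega/3$ of $P_S$, so Claim 1 shows that the fitted reduced family is $(\mathcal F|_S)^\circ$. Moreover, the true parameters are a valid fit whenever $\mathcal F|_S$ has width at least five. By Claim 2, the recorded triplets are exactly those of $\sigma^\circ$. □

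As in Corollary 1, taking $t=1/\ln k$ gives a consistent estimator of $\sigma^\circ$ under every 9-covered IS+BEM model of width at least five.

## 6 Discussion

Equal error rates across cells are important for counting quartets, but they are not needed to identify a fully mutated tree. For such trees, our results strengthen the guarantee of Han and Molloy (2023) for the IS model in three ways. Errors may be cell-specific, and missingness may depend on genotype, subject to coverage. The output is the unrooted model tree itself, including its polytomies. Finally, the estimator runs in polynomial time and has a finite-sample guarantee with the optimal exponent in $f$. For other trees, five disjoint mutated lineages suffice to recover the reduced rooted tree under the corresponding coverage condition.

The earlier theorem remains more general in other respects. It requires no condition on the trunk, private mutations, or width. Our examples show that some such condition is unavoidable once error rates are cell-specific. It also allows $\alpha+\beta>1$ and extends to other mutation models without anomalous quartets, including those used for retroelement insertions. Our proofs rely on laminarity and do not cover those models.

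Several questions remain. We do not treat error rates that vary by cell and by mutation simultaneously, nor doublets. Copy number losses are covered when the affected entries are marked as missing and coverage is preserved, but undetected losses are not. We have not computed the exponent in Theorem 5, and the constant in Theorem 3 is too large to guide experiments. Theorem 4 shows that unknown cell-specific errors are costly in the worst case for every method, so it would be useful to determine which tumors admit smaller sample sizes.
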